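# Average Consensus at an Order-Optimal Geometric Rate over Time-Varying Networks with Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract** – *We study $m$ agents that want to average values in $[0,1]$ over a directed, time-varying network with noisy links. The graph sequence is fixed in advance and is strongly connected over windows of $B$ rounds, with link weights at least $\eta$. Signals have amplitude at most one, and a link does not identify its sender. The noise has zero conditional mean and conditional variance at most $\sigma^2$. We give a synchronous randomized algorithm, for anonymous agents that know only $\sigma$, whose distance from the exact average after $k$ rounds is almost surely at most $e^{-ck/\Lambda}$ for all large $k$. Here $\Lambda=(1+\sigma^2)m^2B^2/\eta^2$ and $c$ is an absolute constant. For $\sigma\ge 8$ and $2/m\le\eta\le1/4$, we prove that no algorithm can guarantee an exponent that is better by more than a constant factor, even with symmetric doubly stochastic weights. This converse uses noise that is correlated across links and depends on the signals.*

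**Keywords:** Average consensus, time-varying network, noisy links, geometric convergence, fundamental limits.

## 1 Introduction

Averaging is the basic step of many methods for distributed estimation and optimization. With perfect links, doubly stochastic iterations find the average at a geometric rate, even when the topology keeps changing [18]. With noisy links, the usual remedy is a diminishing stepsize. Touri and Nedić [24] showed that this gives almost sure consensus on time-varying networks, under noise that may be arbitrarily correlated across links. The limit, however, is a random value, and the geometric rate is lost. This leaves open how much of the loss is forced by the noise.

In this paper, we answer that question for algorithms that transmit bounded signals over links that do not identify their senders. Let $m$ be the number of agents, $B$ the connectivity period, $\eta$ a lower bound on the link weights, and $\sigma^2$ a bound on the conditional noise variance. Define

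$$\nu=1+\sigma^2,\qquad \Lambda=\frac{\nu\, m^2B^2}{\eta^2}.\tag{1}$$

For graph sequences that are fixed in advance, we prove the following.

- Anonymous agents that know only $\sigma$ can converge almost surely to the exact average at a geometric rate, with an exponent of order $1/\Lambda$ (Theorem 1). The weights need not be doubly stochastic.
- If $\sigma\ge8$ and $2/m\le\eta\le1/4$, no algorithm guarantees an exponent of larger order (Theorem 2). In this range, the dependence on all four parameters is therefore determined up to an absolute constant.
- In the same range, when the parameters are known, the optimal time to reach a fixed small accuracy is of order $\Lambda$, up to a factor $\ln m$ (Theorem 2 and Proposition 1). This is nearly quadratic in $m$, whereas the stepsize iteration can need order $m^4$ rounds.

The main obstacle is that neighbors may change in every round, so no code can be run on an individual link. We show that at a randomly chosen time scale the network looks like a fixed weighted graph. On that graph, groups of agents transmit partial sums in unison. A minimax argument distributes these transmissions so that computing the whole sum costs only a constant times the worst-case cost of broadcasting one number. For the converse, we hide the only bridge between two halves of the network among many ordinary links.

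The closest earlier work is [24], together with the stochastic approximation methods of [13, 14]. Chen, Wang, Chen and Yin [5] proved that, on balanced and uniformly jointly connected networks, the best mean-square disagreement obtainable by tuning the stepsize is of order $1/k$. Methods with two time scales remove the random offset at a polynomial rate [22]; see also the survey [6]. To our knowledge, the published rates for arbitrary time-varying networks in this noise model are all polynomial. On fixed graphs, coding is known to accelerate computation and averaging [3, 21, 23], and network scaling and information limits are studied in [1, 19]. The quadratic lower bound of [20] concerns a restricted class of noiseless algorithms.

Also related are the noisy rumor spreading models of [2, 11]. In particular, [2] exploits the difficulty of recognizing a source among anonymous contacts. We borrow several tools: random ranks and linking to a better-ranked agent [7, 16], prediction at a random time scale [9, 10], Catoni's truncation [4], prime fingerprints [15], and the integration by parts behind the van Trees inequality [12].

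Section 2 presents the model and three auxiliary results. Section 3 contains the algorithm, its analysis and the converse. Section 4 discusses limitations and open questions.

**Notation and Basic Notions.** We write $V=\{1,\dots,m\}$ with $m\ge2$, and $\|A\|$ for the Frobenius norm. For a nonnegative matrix $A$ and $S\subset V$, let

$$A(S,i)=\sum_{j\in S}a_{ij},\qquad \kappa(A)=\min_{\emptyset\ne S\ne V}\ \sum_{i\notin S}A(S,i).$$

Thus $\kappa(A)$ is the minimum cut, and it is concave in $A$. We use the Azuma–Hoeffding inequality in the following form. If $X_1,\dots,X_n\in[0,1]$ are adapted, their sum exceeds the sum of their conditional means by $nt$ or more with probability at most $e^{-2nt^2}$, and the same holds for the lower tail. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and its standard properties can be found in [8].

## 2 Distributed Model

### 2.1 Problem Formulation

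Agent $i$ holds $x_i\in[0,1]$, and the goal is to compute $\bar x=\frac1m\sum_ix_i$. In each synchronous round $k=0,1,\dots$, agent $j$ broadcasts a signal $u_j(k)\in[-1,1]$. The link from $j$ to $i$ is present when its weight $w_{ij}(k)$ is positive. Agent $i$ observes the unordered list of pairs

$$\big(w_{ij}(k),\ u_j(k)+\zeta_{ij}(k)\big)$$

over its incoming links, where $\zeta_{ij}(k)$ is the link noise. Our algorithms use only the weighted sum

$$y_i(k)=\sum_jw_{ij}(k)u_j(k)+\xi_i(k),\qquad \xi_i(k)=\sum_jw_{ij}(k)\zeta_{ij}(k).\tag{2}$$

An *algorithm* specifies the signal $u_i(k)$ and an estimate $\hat x_i(k)$ as measurable functions of $x_i$, the agent's observations before round $k$, and its private random numbers. Memory and local computation are not restricted. For comparison, the iteration of [24] is

$$x_i(k+1)=x_i(k)+\alpha_k\sum_jw_{ij}(k)\big(x_j(k)+\zeta_{ij}(k)-x_i(k)\big).\tag{3}$$

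**Assumption 1.** *The matrices $W(k)=[w_{ij}(k)]$ are deterministic and nonnegative. They have zero diagonal, row sums at most $1$, and positive entries at least $\eta>0$.*

We omit self-weights because they carry no information. We call the weights *symmetric doubly stochastic* if each $W(k)$ is symmetric and each self-weight $1-\sum_jw_{ij}(k)$ is at least $\eta$. Such weights satisfy the weight assumptions of [24].

**Assumption 2.** *For every $n\ge0$, the links present during the window $\{nB,\dots,(n+1)B-1\}$ form a strongly connected graph.*

An interval of $L$ rounds contains at least $L/B-2$ complete windows. By concavity of $\kappa$, the average $\bar W$ of $W(k)$ over any disjoint union of intervals, each of length at least $4B$, therefore satisfies

$$\kappa(\bar W)\ge\frac{\eta}{2B}.\tag{4}$$

### 2.2 Preliminary Results

Fix a nonnegative matrix $A$ with $\kappa=\kappa(A)>0$. A *transmission* is a pair $\tau=(S_\tau,D_\tau)$ of disjoint nonempty sets of agents such that

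$$A(S_\tau,i)\ge\theta_\tau:=\frac{\kappa}{2\sqrt{m|D_\tau|}}\qquad\text{for all } i\in D_\tau.\tag{5}$$

It passes an integer known to all the senders $S_\tau$ to all the receivers $D_\tau$.

Suppose that each agent starts with one integer. A *plan* is a list of transmissions, each carrying a partial sum of these integers, after which every agent knows the total. The *load* of agent $j$ in a plan is $\sum_{\tau:\,j\in S_\tau}|D_\tau|$. It will determine how often $j$ has to transmit.

**Lemma 1.** *There is a list of $m$ plans, each with at most $m^2$ transmissions, such that the loads of every agent add up to at most $3m^2$.*

*Proof.* Let $\emptyset\ne S\ne V$, and arrange the numbers $A(S,i)$, $i\notin S$, as $a_1\ge a_2\ge\cdots$. Some $l$ satisfies $a_l\ge\kappa/(2\sqrt{ml})$, since otherwise

$$\sum_la_l<\frac{\kappa}{2\sqrt m}\sum_{l\le m}l^{-1/2}\le\kappa.$$

Hence $S$ can transmit to the $l$ agents with the largest values. By repeating this step, we fix for each agent $v$ a chain

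$$\{v\}=S_v^0\subset S_v^1\subset\cdots\subset V$$

in which every pair $(S_v^t,\,S_v^{t+1}\setminus S_v^t)$ is a transmission.

Each ordering of the agents now defines a plan. We process the agents from last to first. Agent $v$ sends its current integer along its chain and stops at the first set that contains an agent preceding $v$. The earliest such agent adds the integer to its own. The first agent in the ordering ends up with the total, and its chain carries the total to all of $V$. This plan has at most $m^2$ transmissions. Step $t$ of the chain of $v$ is used exactly when $v$ is the earliest member of $S_v^t$.

Let $p$ be a positive probability vector. Order the agents by independent exponential variables with rates $p_v$. Then step $t$ of the chain of $v$ is used with probability $p_v/p(S_v^t)$, so

$$E\Big[\sum_jp_j\,\mathrm{load}_j\Big]=\sum_v\sum_t\frac{p_v}{p(S_v^t)}\;p(S_v^t)\,\big|S_v^{t+1}\setminus S_v^t\big|=m-1 .$$

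Thus some ordering has $\sum_jp_j\,\mathrm{load}_j\le m$. By continuity, this holds for every probability vector $p$.

By the minimax theorem, there is a distribution on orderings under which every agent has expected load at most $m$. By Carathéodory's theorem, we may take it to have at most $m+1$ atoms. Take $\lfloor3mq\rfloor$ copies of each plan of probability $q$. This gives at least $3m-(m+1)\ge m$ plans, with total load at most $3m^2$ at each agent. We keep $m$ of them. **Q.E.D.**

The next lemma is a version of the scale selection argument of [9, 10]. Let $H$ be a positive integer, and consider matrices $W_s$, $1\le s\le H^{2H^3}$, with $\|W_s\|^2\le m$. For $g\in\{1,\dots,H^3\}$, divide the indices into consecutive *blocks* of size $H^{2g}$. Divide each block into $H^2$ consecutive *frames* of equal size. A block is *steady* if

$$\sum_{f}\|\bar W_f-\bar W_{\rm block}\|^2\le1,\tag{6}$$

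where $f$ ranges over its frames and the bars denote averages.

**Lemma 2.** *If $g$ is uniformly distributed, the expected fraction of blocks that are not steady is at most $m/H$.*

*Proof.* Let $M_g(s)$ be the average over the block of size $H^{2g}$ that contains $s$, and let $M_0(s)=W_s$. These sequences are orthogonal projections of $M_0$ onto nested subspaces. Hence, for uniform $s$,

$$\sum_{g=1}^{H^3}E\|M_{g-1}(s)-M_g(s)\|^2\le E\|M_0(s)\|^2\le m.$$

For uniform $g$ and a uniform block, the left side of (6) therefore has mean at most $H^2m/H^3$. The claim follows from Markov's inequality. **Q.E.D.**

### 2.3 Link Noise

Let $\mathcal F_k$ be the history up to the choice of the signals in round $k$, including all random numbers drawn so far. Newly drawn random numbers are independent of the past.

**Assumption 3.** *On every link, $E[\zeta_{ij}(k)\mid\mathcal F_k]=0$ and $E[\zeta_{ij}^2(k)\mid\mathcal F_k]\le\sigma^2$.*

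This is the conditional form of the noise assumption in [24]. It covers noise that is independent over time, as well as unbiased quantization. As in [24], different links may be correlated. By Minkowski's inequality,

$$E[\xi_i(k)\mid\mathcal F_k]=0,\qquad E[\xi_i^2(k)\mid\mathcal F_k]\le\sigma^2,\qquad E[y_i^2(k)\mid\mathcal F_k]\le\nu.\tag{7}$$

The agents coordinate through a procedure that we call an *alarm*. It lasts $L$ rounds and has a parameter $h\ge1$. Put

$$\lambda=\sqrt{2h/(\nu L)},\qquad \psi(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2).$$

Initially, some set of agents is active. Active agents send $1$ and the others send $0$. Let $\Psi_i(t)$ be the sum of $\psi(\lambda y_i(k))$ over the first $t$ rounds of the alarm. Agent $i$ becomes active, and stays so, once $\Psi_i(t)\ge2h$. The alarm is *correct* if an empty active set stays empty and a nonempty one becomes all of $V$.

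**Lemma 3.** *Let Assumptions 1–3 hold and let $L\ge32h\Lambda$. Given the history at its start, the alarm is correct with probability at least $1-2me^{-h}$.*

*Proof.* Let $a_i(k)=\sum_jw_{ij}(k)u_j(k)$, and let $G_i(t)$ be its sum over the first $t$ rounds. We have $e^{\pm\psi(z)}\le1\pm z+z^2/2$. By (7),

$$E\big[e^{\pm\psi(\lambda y_i(k))}\mid\mathcal F_k\big]\le e^{\pm\lambda a_i(k)+h/L}.$$

Therefore $\exp\big(\pm(\Psi_i(t)-\lambda G_i(t))-th/L\big)$ are nonnegative supermartingales. By the maximal inequality, with probability at least $1-2me^{-h}$,

$$|\Psi_i(t)-\lambda G_i(t)|<2h\qquad\text{for all } i \text{ and all } t\le L.$$

Assume this event. If nobody is active initially, there can be no first activation.

Now suppose that somebody is active initially and somebody is inactive at the end. At least $L/B-2-m\ge L/(2B)$ complete windows contain no activation. Each of them adds at least $\eta$ to $G_i$ for some agent $i$ that is still inactive at the end of that window. An inactive agent has $\lambda G_i<4h$. Hence

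$$\frac{\eta L}{2B}<\frac{4hm}{\lambda}=m\sqrt{8h\nu L}.$$

This gives $L<32h\Lambda$, a contradiction. **Q.E.D.**

Correct alarms provide three services.

*Roll call.* Each agent draws a random string of $r$ bits. One alarm tells whether any agent is still unlabeled. Then $r$ alarms find, bit by bit, the largest string among the unlabeled agents, and its owner takes the next label. This is repeated until everyone is labeled. If the strings are distinct, the agents learn $m$ and obtain the labels $1,\dots,m$.

*Announcements.* A labeled agent can tell everyone a string, using one alarm per bit.

*Public sequences.* Let $\Gamma$ be a finite abelian group. Agent 1 draws and announces $1+\lceil\log_2F\rceil$ independent uniform elements $\gamma_0,\gamma_1,\dots$ of $\Gamma$. For $0\le t<F$ with binary digits $t_1,t_2,\dots$, put $\omega_t=\gamma_0+\sum_lt_l\gamma_l$. These elements are uniform and pairwise independent. Indeed, $\omega_t-\omega_{t'}$ is uniform for $t\ne t'$, and $\gamma_0$ makes $\omega_t$ uniform and independent of this difference.

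## 3 Convergence Results

We first show how to carry out all the transmissions of Lemma 1 at once. We then give the algorithm and prove the converse.

### 3.1 Simultaneous Transmissions

Suppose that all agents know a matrix $A$ with $\kappa=\kappa(A)>0$. Let $\mathcal T$ be the list of all transmissions in the $m$ plans of Lemma 1, counted with repetition. Define $\rho_\tau=|D_\tau|/(6m^2)$. By Lemma 1 and (5),

$$\sum_{\tau:\,j\in S_\tau}\rho_\tau\le\frac12\quad\text{for all } j,\qquad \rho_\tau\theta_\tau^2=\frac{\kappa^2}{24m^3}.\tag{8}$$

Consider a set of $F$ rounds, and suppose that

$$N=\Big\lfloor\frac{F\kappa^2}{2^{14}\nu m^3}\Big\rfloor\ge1.\tag{9}$$

For each $\tau$, the senders share a word $c_\tau\in\{-1,1\}^N$. After these words are fixed, a public sequence in $\mathbb Z_N\times(\mathbb Z_{12m^2})^{\mathcal T}$ is drawn. For each round $k$, it supplies a uniform position $\pi(k)$ and variables $\chi_\tau(k)\in\{-1,0,1\}$ with $P(\chi_\tau=1)=P(\chi_\tau=-1)=\rho_\tau/2$. Within a round, all these variables are independent.

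If exactly one $\tau$ with $j\in S_\tau$ has $\chi_\tau(k)\ne0$, agent $j$ sends $\chi_\tau(k)c_\tau(\pi(k))$. Otherwise it sends $0$. A receiver $i\in D_\tau$ estimates $c_\tau(l)$ by the sign of

$$Z=\sum_k\mathbf 1\{\pi(k)=l\}\,\chi_\tau(k)\,y_i(k).$$

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let the public sequence be known to all agents. Suppose that the average $\bar W$ of $W(k)$ over the $F$ rounds satisfies $\|\bar W-A\|\le\kappa/(4m^2)$. Given the history before the public sequence is drawn, each estimate is wrong with probability at most $1/32$.*

*Proof.* If $j\notin S_\tau$, then $\chi_\tau(k)$ is independent of $(\pi(k),u_j(k))$, so agent $j$ contributes nothing to $E[Z]$. If $j\in S_\tau$, then by (8) its other transmissions all have $\chi=0$ with probability at least $1/2$. Hence

$$c_\tau(l)\,E\big[\mathbf 1\{\pi(k)=l\}\chi_\tau(k)u_j(k)\big]\ge\frac{\rho_\tau}{2N}.$$

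Since $\theta_\tau\ge\kappa/(2m)$, we have $\bar W(S_\tau,i)\ge\theta_\tau-\kappa/(4m)\ge\theta_\tau/2$. Therefore

$$c_\tau(l)\,E[Z]\ge\frac{F\rho_\tau\theta_\tau}{4N}.$$

Split $Z$ into a signal part and a noise part according to (2). The signal part is a sum of pairwise independent terms, so its variance is at most $F\rho_\tau/N$. Given the public sequence, the noise part is a sum of martingale differences. It is thus uncorrelated with the signal part, and its variance is at most $F\rho_\tau\sigma^2/N$. By Chebyshev's inequality, (8) and (9), the error probability is at most

$$\frac{16N\nu}{F\rho_\tau\theta_\tau^2}=\frac{384N\nu m^3}{F\kappa^2}\le\frac1{32}.$$

**Q.E.D.**

### 3.2 Almost Sure Geometric Convergence

The algorithm runs in *epochs* $r=1,2,\dots$, each of which starts afresh from the initial values. Epoch $r$ lasts $T=16^r$ rounds. Put $C=2^r$, and let $H$ be the largest integer with $H^{2H^3}\le C$. Note that $H\to\infty$ as $r\to\infty$.

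A *slot* consists of a control period, a data period and a second control period, each of $C$ rounds. A *trial* consists of $H^{2H^3}$ slots, and the epoch contains as many trials as fit. All alarms take place in control periods and use $h=r^2$ and $L=r^3$. The epoch opens with a roll call using strings of $r$ bits.

At the start of each trial, agent 1 draws and announces a uniform $g\in\{1,\dots,H^3\}$. This divides the slots into blocks and frames as in Lemma 2, with $W_s$ the average of $W(k)$ over the data period of slot $s$. Let $F\ge C$ be the number of data rounds in a frame. The $H^2$ frames of a block are grouped into $H$ consecutive *stages* of $H$ frames each. In each block, the agents perform four steps.

**(a) Measurement.** In the data rounds of stage 1, each agent $j$ sends a sign $s_j(k)$ given by a public sequence in $\mathbb Z_2^m$. For $j\ne i$, agent $i$ averages $s_j(k)y_i(k)$ over these rounds. It rounds the result to the nearest multiple of $1/C$ in $[0,1]$ and announces it as $a_{ij}$. This defines a common matrix $A$ with zero diagonal.

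**(b) Planning.** The agents compute $\kappa=\kappa(A)$, the integer $N$ in (9), and $n=\lfloor HN/16\rfloor$. If $2^n<m$ or $H\le m^2$, they skip the block. Otherwise they choose, by a fixed rule, the plans of Lemma 1 and a code of $2^{2n}$ words in $\{-1,1\}^{HN}$ with minimum Hamming distance at least $HN/4$. A greedy choice gives such a code, because a ball of radius $HN/4$ contains at most a fraction $e^{-HN/8}$ of all words.

**(c) Summation.** Let $b=m(H-m^2)n$. Agent $i$ takes the next $b$ unprocessed bits of the binary expansion of $x_i$, where $1=0.11\ldots$. These bits form an integer $z_i$ with $m(H-m^2)$ digits in base $2^n$.

In each stage $s=2,\dots,H-m^2+1$, each of the $m$ plans starts to sum a new digit position. Its $t$th transmission handles that position in stage $s+t-1$. Thus every transmission carries one integer per stage, taken to be zero if it has no position to handle. Arithmetic is modulo $2^{2n}$, which exceeds every true partial sum.

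Each integer is encoded, and its codeword is cut into $H$ words of length $N$. One word is sent in each frame by the method of Section 3.1, with a fresh public sequence. At the end of the stage, the receivers decode to a nearest codeword.

**(d) Check.** Each agent assembles its digit sums into a candidate for $\sum_jz_j$. Agent 1 then draws and announces a uniform prime among the first $T^3$ primes. Every agent announces its own $z_i$ and its candidate modulo this prime. If all candidates are congruent to $\sum_jz_j$, the block is *accepted* and the $b$ bits count as processed.

At the end of the epoch, each agent uses the accepted sums to compute the average of the initial values truncated to the processed bits. This number, projected onto $[0,1]$, is its estimate throughout the next epoch. The initial estimate is zero. An agent that cannot carry out an instruction, as may happen for small $r$ or after an incorrect alarm, sends zero for the rest of the epoch and keeps its old estimate.

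We first dispose of errors in the control periods. From now on, "large $r$" means beyond a threshold that depends only on $m,B,\eta,\sigma$.

Since $\kappa\le m$, we have $N\le F/m$ and $b\le T$. Each control period needs $O(r^2)$ alarms, with a constant depending on $m$. For large $r$, these fit in its $C$ rounds and Lemma 3 applies.

Call a *fault* an incorrect alarm, a tie in the roll call, or the acceptance of a wrong candidate. Candidates and true sums are below $2^{3T}$, so a nonzero difference between them has fewer than $3T$ prime factors. An epoch has at most $T$ alarms and at most $T$ blocks. Hence, for large $r$, a first fault occurs in epoch $r$ with probability at most

$$2mTe^{-r^2}+m^22^{-r}+3m/T.\tag{10}$$

This is summable in $r$.

We analyze a *corrected run* of the epoch. It agrees with the actual run until the first fault. In the corrected run, alarms are overwritten by their correct outcomes, ties are broken, and wrong candidates are rejected. After the first fault, the noise is set to zero. Assumption 3 remains valid, and the two runs differ with probability at most (10).

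**Lemma 5.** *Let Assumptions 1–3 hold, and let $r$ be large. In the corrected run, given $g$ and the history before a steady block, with probability at least $0.9$ the block is accepted with*

$$b\ge2^{-25}H^2F/\Lambda.\tag{11}$$

*Proof.* Put $\kappa_0=\eta/(4B)$ and $\delta=\kappa_0/(8m^2)$. Let $\bar W_1$ be the average over the data rounds of stage 1. By (6) and convexity, $\|\bar W_1-\bar W_{\rm block}\|^2\le1/H$.

Before rounding, the measurements in step (a) are unbiased estimates of the entries of $\bar W_1$. By pairwise independence and (7), their variances are at most $\nu/C$. Thus, for large $r$, with probability at least $0.95$,

$$\|A-\bar W_{\rm block}\|\le\delta.$$

Assume this event. By (4), $\kappa\ge2\kappa_0-m^2\delta\ge\kappa_0$. Since $F\ge C$, for large $r$ the block is not skipped, and

$$b\ge\frac{mH}{2}\cdot\frac{HN}{32},\qquad N\ge\frac{F\kappa_0^2}{2^{15}\nu m^3}.$$

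These two bounds give (11).

Call a frame *good* if $\|\bar W_f-\bar W_{\rm block}\|\le\delta$. In a good frame, $\|\bar W_f-A\|\le2\delta\le\kappa/(4m^2)$, so Lemma 4 applies. By (6), at most $\delta^{-2}$ frames of the block are not good, and $\delta^{-2}\le H/32$ for large $r$.

Fix a stage, a transmission and one of its receivers. Suppose that all earlier stages were decoded correctly, so that the senders of every transmission agree on their words. In each good frame, the fraction of wrong signs has conditional mean at most $1/32$. By the Azuma–Hoeffding inequality, the good frames contain fewer than $HN/16$ wrong signs, except with probability $e^{-H/512}$. The other frames contain at most $HN/32$ signs. The total number of errors is then below $HN/8$, so decoding is correct.

By a union bound, some decoding in the block fails with probability at most $Hm^4e^{-H/512}$. This is at most $0.05$ for large $r$. If no decoding fails, all candidates are correct and the block is accepted. **Q.E.D.**

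**Theorem 1.** *Let Assumptions 1–3 hold and let $x\in[0,1]^m$. Under the algorithm above, which is the same for all agents and depends only on $\sigma$, we have almost surely*

$$\max_i|\hat x_i(k)-\bar x|\le\exp\Big(-2^{-34}\,\frac{\eta^2\,k}{(1+\sigma^2)m^2B^2}\Big)\qquad\text{for all sufficiently large } k.$$

*Proof.* Consider the corrected run of epoch $r$, with $r$ large. For each trial, let $X$ be the fraction of its blocks that are accepted and satisfy (11). The weights are deterministic and $g$ is freshly drawn. Hence, by Lemmas 2 and 5, the conditional mean of $X$ given the earlier trials is at least $0.9(1-m/H)\ge3/4$.

A trial lasts at most $3C^2$ rounds, and $T=C^4$. So there are at least $C^2/4$ trials, and together they contain at least $T/6$ data rounds. By the Azuma–Hoeffding inequality, the average of $X$ over the trials is at least $1/2$, except with probability $e^{-C^2/32}$. A block has $H^2F$ data rounds. By (11), the number of processed bits is then at least $2^{-25}T/(12\Lambda)$.

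The exceptional probabilities, including (10), are summable in $r$. By the Borel–Cantelli lemma, almost surely the actual run processes this many bits correctly in all but finitely many epochs.

Truncating the initial values to $b'$ bits changes their average by at most $2^{-b'}$. If round $k$ lies in epoch $r+1$, then $k\le18T$. The error at time $k$ is therefore at most $\exp\big(-2^{-25}(\ln2)k/(216\Lambda)\big)$. Since $(\ln2)/216>2^{-9}$, the result follows. **Q.E.D.**

### 3.3 Optimality of the Rate

Throughout this subsection, we assume

$$\sigma\ge8,\qquad 2/m\le\eta\le1/4.\tag{12}$$

In particular, $m\ge8$. The algorithm may now know all the parameters, and the agents may have identifiers and shared random numbers. As before, links do not reveal their senders.

*The network.* Split the agents into a set $U$ of size $\lceil m/2\rceil$ and its complement $U'$. The agents in $U$ hold $0$, and those in $U'$ hold a common value $x$. Thus $\bar x=\beta x$ with $4/9\le\beta\le1/2$. All edges are bidirectional and have weight $\eta$.

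Connect $U'$ by a fixed path, and call one end of it the *gateway*. Place $U$ on a circle, and join each agent to its $d=\lfloor(1/\eta-1)/2\rfloor$ nearest agents on each side. By (12), $2d\le|U|-1$ and $d\ge1/(5\eta)$. The number of edges inside $U$ is therefore

$$M=d|U|\ge\frac{m}{10\eta}.$$

Independently in each window, choose a uniform round and a uniform edge $\{i,j\}$ inside $U$. In that round only, replace this edge by two edges that join $i$ and $j$ to the gateway. Every realization satisfies Assumptions 1 and 2 and has symmetric doubly stochastic weights. Each agent in $U$ always sees exactly $2d$ incoming links.

*The noise.* Links inside $U'$ are noiseless. The other directed links are grouped in pairs:

- the two directions of each intact edge inside $U$;
- the two links from the gateway into $U$;
- the two links from $U$ into the gateway.

In each round, draw a fresh common offset $\varphi$ with density

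$$\mu(\varphi)=\frac8\sigma\cos^2\Big(\frac{4\pi\varphi}{\sigma}\Big),\qquad|\varphi|\le\frac\sigma8 .$$

Its Fisher information is $J=\int(\mu')^2/\mu=64\pi^2/\sigma^2$. Given $\varphi$, the pairs are independent. A pair with inputs $u,u'$ delivers $(Y,Y')\in\{-\sigma,\sigma\}^2$ with probability

$$f(Y,Y'\mid u,u',\varphi)=\frac14\Big(1+\frac{Y(u+\varphi)+Y'(u'+\varphi)}{\sigma^2}\Big).\tag{13}$$

Since $|u+\varphi|$ and $|u'+\varphi|$ are at most $\sigma/4$, we have $1/8\le f\le3/8$. Also, $E[Y]=u$ and $E[(Y-u)^2]=\sigma^2-u^2$, and likewise for $Y'$. Hence Assumption 3 holds for every realization of the network. Each noisy link acts as an unbiased one-bit quantizer exposed to a common disturbance.

Define the *record* at time $k$ as follows. It contains all random numbers of the algorithm. For each earlier round and each of the $M$ edges $e$, it contains the pair $Y_e$ of values received at the ends of $e$. For a replaced edge, these are the two values received from the gateway. The record determines the signals and estimates of all agents in $U$.

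**Lemma 6.** *Let (12) hold, and let $x$ be random and independent of the network, the channel randomness and the algorithm's random numbers. Then, for every algorithm,*

$$I(x;\ \text{record at time }k)\le2\cdot10^5\,k/\Lambda.$$

*Proof.* Consider one round, and fix the earlier record. For an edge $e=\{i,j\}$, write $f_e=f(Y_e\mid u_i,u_j,\varphi)$, and let $\Phi=\prod_ef_e$. If no edge is replaced, the array $(Y_e)$ has law $q=\int\mu\Phi\,d\varphi$. If a uniform edge is replaced and the gateway sends $v$, the law is

$$q^v=\int\mu\,\Phi\;\frac1M\sum_e\frac{f(Y_e\mid v,v,\varphi)}{f_e}\,d\varphi .$$

The bounds on $f$ give $q^0\ge q/3$. By (13),

$$f(Y_e\mid v,v,\varphi)=f(Y_e\mid0,0,\varphi)+v\,\partial_\varphi f_e .$$

The density $\mu$ vanishes at the ends of its support, so integration by parts yields

$$q^v-q^0=\frac vM\int\mu\,\partial_\varphi\Phi\,d\varphi=\frac vM\,q\,s,\qquad s=-\frac1q\int\mu'\Phi\,d\varphi.\tag{14}$$

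We have $E_q[s]=-\int\mu'=0$. By the Cauchy–Schwarz inequality, $E_q[s^2]\le J$.

Now consider the first $t_0\le B$ rounds of a window. Condition on $x$, on all random numbers of the algorithm, and on everything that happened before the window. Denote these data by $\mathcal G$. Let $v_t$ be the signal that the gateway sends in round $t$ of the window if no replacement has occurred earlier in the window. Since $U'$ is noiseless, $\mathcal G$ determines $v=(v_t)$.

Let $q_t$, $q_t^{v_t}$ and $s_t$ be the quantities above for round $t$, evaluated along the record. Let $Q=\prod_{t\le t_0}q_t$ be the law of the $t_0$ arrays when no edge is replaced. Their actual conditional law $P^v$ satisfies

$$\frac{P^v}{Q}=\frac1B\Big(B-t_0+\sum_{t\le t_0}\frac{q_t^{v_t}}{q_t}\Big).$$

Let $P^0$ be the law obtained with $v=0$. Then $P^0\ge Q/3$, and by (14),

$$\frac{P^v-P^0}{Q}=\frac1{BM}\sum_{t\le t_0}v_ts_t .$$

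Under $Q$, the $s_t$ are martingale differences. Bounding relative entropy by the $\chi^2$ divergence, we obtain

$$D(P^v\|P^0)\le\sum\frac{(P^v-P^0)^2}{P^0}\le\frac{3}{B^2M^2}\,E_Q\Big[\Big(\sum_{t\le t_0}v_ts_t\Big)^2\Big]\le\frac{3Jt_0}{B^2M^2}.$$

The law $P^0$ depends only on the record before the window. Hence, given that record, the information that these arrays carry about $\mathcal G$, and therefore about $x$, is at most $3Jt_0/(BM)^2$. By the chain rule over the windows, the total information is at most

$$\frac{3Jk}{B^2M^2}\le\frac{19200\,\pi^2\eta^2k}{\sigma^2m^2B^2}\le\frac{2\cdot10^5\,k}{\Lambda},$$

where we used $\nu\le65\sigma^2/64$. **Q.E.D.**

By an *instance* we mean initial values in $[0,1]$, together with weights and noise that satisfy Assumptions 1–3 with the given $m,B,\eta,\sigma$.

**Theorem 2.** *Let $\sigma\ge8$ and $2/m\le\eta\le1/4$, and consider any algorithm.*

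*(a) Suppose that, on every instance with symmetric doubly stochastic weights,*

$$\limsup_{k\to\infty}\frac1k\ln\max_i|\hat x_i(k)-\bar x|\le-R\qquad\text{almost surely.}$$

*Then $R\le2\cdot10^5/\Lambda$.*

*(b) Let $0<\epsilon\le1/5$. Suppose that, on every such instance, $\max_i|\hat x_i(k)-\bar x|\le\epsilon$ with probability at least $0.9$. Then $k\ge\Lambda\ln(1/\epsilon)/(2\cdot10^6)$.*

*Proof.* A guarantee for every instance also holds when the network is drawn as above and $x$ is random. Fix an agent $i\in U$.

(a) Let $x$ be uniform on $[0,1]$, and let $0<R'<R$. The event $|\hat x_i(k)-\beta x|\le e^{-R'k}$ has probability $p_k\to1$. If $x$ were independent of the record, its probability would be at most $5e^{-R'k}$. By the data processing inequality and Lemma 6,

$$p_k(R'k-\ln5)-\ln2\le2\cdot10^5\,k/\Lambda.$$

Divide by $k$, let $k\to\infty$, and then let $R'\to R$.

(b) Let $x$ be uniform on $K=1+\lfloor1/(5\epsilon)\rfloor\ge2$ equally spaced points of $[0,1]$, including both ends. The possible averages are more than $2\epsilon$ apart, so agent $i$ can identify $x$ with probability at least $0.9$. By Fano's inequality, the information in Lemma 6 is at least $0.9\ln K-0.33\ge0.4\ln K$. Since $K^4\ge8K\ge1/\epsilon$, this is at least $0.1\ln(1/\epsilon)$, and the claim follows. **Q.E.D.**

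Together, Theorems 1 and 2 show that, under (12), the best guaranteed exponent $R^*$ satisfies

$$2^{-34}\ \le\ R^*\cdot\frac{(1+\sigma^2)m^2B^2}{\eta^2}\ \le\ 2\cdot10^5 .$$

In particular, knowledge of $m$, $B$ and $\eta$, agent identifiers, and symmetric weights can improve the exponent by at most a constant factor.

### 3.4 Convergence Time for a Fixed Accuracy

Theorem 1 is asymptotic. When the parameters are known, a much simpler method comes within a factor of order $\ln m$ of Theorem 2(b) for fixed $\epsilon$. It combines Lemma 3 with the exponential sampling idea of [7, 17].

**Proposition 1.** *Let Assumptions 1–3 hold, let the agents know $m,B,\eta,\sigma$, and let $0<\epsilon<1$. Put $n=\lceil37/\epsilon^2\rceil$. After $n\lceil32\Lambda\ln(40mn)\rceil$ rounds, the agents can have a common estimate within $\epsilon$ of $\bar x$ with probability at least $0.9$.*

*Proof.* Run $n$ alarms with $h=\ln(40mn)$ and $L=\lceil32h\Lambda\rceil$. By Lemma 3, all are correct with probability at least $0.95$. In each alarm, let agent $i$ start active with probability $1-e^{-x_i/m}$, independently. Then nobody starts active with probability $e^{-\bar x}$.

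Let $\hat p$ be the fraction of alarms in which nobody starts active. If all alarms are correct, every agent knows $\hat p$ and outputs $-\ln\max(\hat p,1/e)$. This output is within $e\,|\hat p-e^{-\bar x}|$ of $\bar x$. By Chebyshev's inequality, that quantity exceeds $\epsilon$ with probability at most $e^2/(4n\epsilon^2)\le0.05$. **Q.E.D.**

*Remark:* Iteration (3) can be much slower, for every deterministic choice of $\alpha_k\in(0,1]$. Take a fixed cycle with $m\ge4$, weights $1/3$, and $x_i=(1+\cos(2\pi i/m))/2$. Let all links share one $N(0,\sigma^2)$ noise variable, drawn independently in each round. The error of agent $m$ at time $k$ is Gaussian, with mean and variance

$$\frac12\prod_{t<k}(1-\gamma\alpha_t)\qquad\text{and}\qquad\frac49\sigma^2\sum_{t<k}\alpha_t^2,$$

where $\gamma=\frac23(1-\cos(2\pi/m))\le14/m^2$. To have accuracy $1/5$ with probability $0.9$, both the mean and the standard deviation must be at most $1/4$. The first condition gives $\sum_{t<k}\alpha_t\ge m^2/28$. By the Cauchy–Schwarz inequality, the second then gives $k\ge\sigma^2m^4/111$.

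## 4 Conclusion

We have shown that link noise on a time-varying directed network forces neither a random limit nor a polynomial rate. With bounded signals, anonymous agents can reach the exact average geometrically. For $\sigma\ge8$ and $2/m\le\eta\le1/4$, the best guaranteed exponent is $\eta^2/(\sigma^2m^2B^2)$ up to absolute constants.

The algorithm of Theorem 1 establishes what is possible, but it is not practical. Its constants are not optimized, its memory grows with time, and the proof allows a transient that is exponential in a power of $m$. It also needs a common clock and a graph sequence that does not react to the agents' random choices. The converse relies on the amplitude bound, on unidentified senders, and on signal-dependent noise that is correlated across links.

Three questions remain open. The first is the optimal exponent when the links have independent Gaussian noise. The second is the optimal exponent when the topology reacts to the signals. The third is whether $O(\Lambda\ln(m/\epsilon))$ rounds suffice for every accuracy $\epsilon$.
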